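\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Rf}{\mathbb{R}}
\newcommand{\Cf}{\mathbb{C}}
\newcommand{\Zf}{\mathbb{Z}}
\newcommand{\Sf}{\mathbb{S}}
\newcommand{\Xf}{\mathbb{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\re}{Re}

\title{Global Stability of Multivariable Generalized Super-Twisting Control
of Linear Time-Invariant Systems Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that no algorithm can decide whether the Multivariable
Generalized Super-Twisting Algorithm (MGSTA), with given full-matrix gains,
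globally stabilizes a given linear time-invariant plant. The result holds for
known plants with identity input matrix and Hurwitz internal dynamics, and for
any fixed rational bound, zero included, on the derivative of the disturbance.
One controller and a one-parameter family of plants suffice. Their dimension is
fixed but large, and the loops are locally stable, with a marginally stable
linear limit at large amplitude. It follows that no computable hierarchy of
Linear Matrix Inequalities (LMIs) is necessary and sufficient for global
stability, and that some globally stable loops have no semialgebraic Lyapunov
function. The proof shares the single scalar nonlinearity of the controller
among many frequencies and uses it to test a Diophantine equation.
\end{abstract}

\section{Introduction}

The super-twisting algorithm \cite{Levant} brings a sliding variable to zero in
finite time with a continuous control, in spite of Lipschitz disturbances.
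Linear terms were added to it in \cite{Moreno}, and a multivariable version
based on the unit vector was given in \cite{NE}. For the scalar algorithm acting
on an integrator, a necessary and sufficient stability criterion is known
\cite{SH}, and Lyapunov certificates for several homogeneous sliding mode
algorithms can now be found automatically \cite{ZMH}.

The multivariable theory rests on sufficient conditions. Scalar gains for an
uncertain input matrix were obtained in \cite{MROF}. Geromel, Nunes and Hsu
\cite{GNH} treated full-matrix gains and linear plants with internal dynamics.
They combined the Lyapunov functions of the two subsystems through a maximum and
expressed the resulting conditions as LMIs. Less conservative bounds for the
super-twisting subsystem were then derived in \cite{NH}. One may ask where such
improvements lead. Is there an exact test for these loops, or at least a
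hierarchy of tests that eventually certifies every globally stable one?

In this paper, we prove that there is neither. Given any recursively enumerable
set $\Sf$ of positive integers, we construct one MGSTA and a sequence of known
plants, indexed by $k$. If $k\notin\Sf$, the loop is globally asymptotically
stable and every solution reaches the sliding mode in finite time. If $k\in\Sf$,
some solution diverges. The result concerns the verification of given gains, not
the existence of stabilizing ones. It uses full-matrix gains, a fixed but large
number of inputs, and a linear limit at large amplitude that has eigenvalues on
the imaginary axis.

The closest earlier results deal with other classes of systems. In discrete time,
stability is NP-hard for systems with a single sign nonlinearity \cite{BT} and
undecidable for systems with many saturations \cite{BBKT}. Undecidability has
recently been established for Lyapunov stability of polynomial vector fields
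\cite{Korda}, global asymptotic stability of homogeneous ones \cite{SLL}, linear
model predictive control \cite{Lofberg}, and continuous-time switched linear
systems \cite{Switched}. In those classes a reduction may choose the
nonlinearity, use many copies of it, or rely on a switching signal. An MGSTA loop
has one prescribed scalar nonlinearity, the function $\|\sigma\|^{-1/2}$ of the
sliding variable. The main work is to obtain many products of state variables
from this scalar while keeping control of all the solutions.

Several tools are borrowed. Periodic functions were used to enforce integrality
by Richardson \cite{Richardson}. The embedding of flows on tori into quadratic
systems is due to Torres de Lizaur \cite{TdL}, following Tao \cite{Tao}. Sharing
one nonlinear element among many signals is familiar from reservoir computing
\cite{Appeltant}. The analysis near the origin uses the max-type function and the
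shift of the integral state from \cite{GNH}.

Section~2 states the problem. Section~3 encodes $\Sf$ in a flow on a torus, and
Section~4 generates this flow from one quadratic form. Section~5 gives the
controller and a globally stable reference loop. Section~6 perturbs that loop so
that the flow appears at large amplitude. The main theorem and its consequences
are in Section~7, and Section~8 concludes.

\subsection{Notation}

The symbols $(^T)$ and $(^*)$ denote transpose and conjugate transpose, and
$\ii=\sqrt{-1}$. We write $\|\cdot\|$ for the Euclidean norm and its induced
norm, and $\langle\cdot,\cdot\rangle$ for the real inner product. A tuple of
vectors or matrices stands for their column stack. The upper right Dini
derivative is $D^+$. We use the standard fact that a continuous function with
$D^+\le0$ outside a countable set is nonincreasing. Constants in $O(\cdot)$ never
depend on the index $k$ or on the parameter $\theta\in[0,1]$ introduced below.
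Solutions are understood in the sense of Filippov \cite{Filippov}.

\section{Problem statement}

Consider the plant in regular form
\begin{equation}\label{plant}
\dot\zeta=A\zeta+E\sigma,\qquad \dot\sigma=C\zeta+D\sigma+Bu+f(t),
\end{equation}
with $\zeta\in\Rf^r$ and $\sigma,u\in\Rf^n$, under the following assumptions.
\begin{description}
\item[(A1)] The matrices are known and rational, and $B=I$.
\item[(A2)] The matrix $A$ is Hurwitz.
\item[(A3)] The disturbance is continuously differentiable and
$\|\dot f(t)\|\le\delta$, where $\delta\ge0$ is rational.
\end{description}
The controller is the MGSTA of \cite{GNH}, with no feedback from $\zeta$:
\begin{equation}\label{mgsta}
u=c(\sigma)K_1\sigma+K_2\eta,\qquad \dot\eta=c(\sigma)^2\sigma,\qquad
c(\sigma)=\alpha+\|\sigma\|^{-1/2},\quad\alpha>0 .
\end{equation}
With $z=K_2\eta+f$ and $X=(\zeta,\sigma,z)$, the closed loop is
\begin{equation}\label{loop}
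\dot X=\cA(c(\sigma))X+(0,0,\dot f),\qquad
\cA(c)=\begin{bmatrix}A&E&0\\ C&D+cK_1&I\\ 0&c^2K_2&0\end{bmatrix}.
\end{equation}
The only discontinuous term is $K_2\sigma/\|\sigma\|$ in $\dot z$. Hence $\zeta$
and $\sigma$ are continuously differentiable. The right-hand side has linear
growth, so all solutions exist for $t\ge0$.

The loop is \emph{stable in} a neighborhood $\Xf$ of the origin if, for every
admissible $f$, the origin is Lyapunov stable and each solution starting in $\Xf$
tends to it, with $\sigma\equiv0$ after a finite time. It is \emph{globally
stable} if $\Xf$ is the whole space. It is \emph{divergent} if, for some smooth
admissible $f$, there is a solution on which $\sigma$ never vanishes and
$\|\sigma\|,\|\zeta\|\to\infty$. The problem is to decide global stability from
the rational data.

Throughout, $\Sf$ is a recursively enumerable set of positive integers, that is,
a set listed by some algorithm. By the Davis--Putnam--Robinson--Matiyasevich
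theorem \cite{Mat}, there is an integer polynomial $p$, of degree at most
$L_0\ge1$, such that
\begin{equation}\label{mrdp}
k\in\Sf\iff p(k,x)=0\ \text{ for some }x\in\Zf^q .
\end{equation}

\section{A Diophantine test by resonance}

Let $\vartheta=(\beta_0,\dots,\beta_q,\varphi_0,\dots,\varphi_q)$ be a vector of
angles. For $\theta\in[0,1]$, put
\[
s=\theta\sin^2\beta_0,\qquad \Omega=s+1-\cos\varphi_0,\qquad
x_j=(\sin\beta_j)/s\quad(1\le j\le q),
\]
the last for $s>0$. Given an integer $L\ge L_0$ and a rational $\gamma_0>0$,
define $\vartheta'=g(\vartheta)$ by
\begin{equation}\label{torus}
\beta'=0,\qquad \varphi_0'=s\Omega,\qquad
\varphi_j'=\Omega\sin\beta_j-\gamma_0s^L\sin\varphi_j\quad(1\le j\le q),
\end{equation}
where the prime refers to a time $\tau$. For small $s$, the angle $\varphi_0$
spends most of its time near zero. The angle $\varphi_j$ turns about $x_j$ times
as fast, and it can do the same only if $x_j$ is close to an integer. The term in
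$\gamma_0$ makes this resonance persistent.

Let $\ell_+=s^L$, and let $\ell_-$ be the vector with entries
$8s^Lp(1/\theta,x)$, $4s^L(1-\cos\varphi_j)$ and $4s^L\sin\varphi_j$, for
$1\le j\le q$. The function
\begin{equation}\label{reward}
\varrho=\ell_+^2-\|\ell_-\|^2
=s^{2L}\Big(1-64p^2-32\sum_{j=1}^q(1-\cos\varphi_j)\Big)
\end{equation}
will become the growth rate of the loop. Since $1/\theta=(\sin^2\beta_0)/s$ and
$L\ge L_0$, the functions $g$ and $\ell_\pm$ are trigonometric polynomials whose
coefficients are polynomials in $\theta$ over $\mathbb Q$.

\begin{lemma}\label{lem1}
There are $L$ and $\gamma_0$, independent of $k$, such that the following holds
for $\theta=1/k$.
\begin{enumerate}
\item[(a)] If $k\notin\Sf$, there is a $C^1$ function $h$ on the torus with
$|h|+\|\nabla h\|=O(\ell_+)$ and
\begin{equation}\label{hj}
3\ell_+^2-\tfrac12\|\ell_-\|^2+\langle\nabla h,g\rangle\le0 .
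\end{equation}
\item[(b)] If $k\in\Sf$, there are a point $\vartheta^0$ and constants
$\kappa_1,\kappa_2,\kappa_3>0$, depending on $k$, such that each solution of
$\vartheta'=g(\vartheta)+e(\tau)$ from $\vartheta^0$ satisfies
$\int_0^\tau\varrho\ge\kappa_1\tau-\kappa_2$ as long as
$\int_0^\tau\|e\|\le\kappa_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s>0$, so that $k,|x_j|\le1/s$. If $x^0$ is an integer vector nearest to
$x$, then $|p(k,x^0)|\ge1$ and $|p(k,x)-p(k,x^0)|=O(s^{-L_0}\|x-x^0\|)$. Put
$y_j=e^{2\pi\ii x_j}-1$, so that $|y_j|\ge4|x_j-x_j^0|$. There is thus a constant
$\kappa_0>0$, depending only on $p$, such that either $|p(k,x)|\ge1/2$ or
$|y_j|\ge\kappa_0s^{L_0}$ for some $j$. Consequently
\begin{equation}\label{gap}
2p^2+\sum_j\chi_j\ge\frac12,\qquad
\chi_j=\frac{|y_j|^2}{|y_j|^2+\kappa_0^2s^{2L_0}}\in[0,1).
\end{equation}
Define
\[
I_j=\int_0^{2\pi}\frac{e^{\ii x_jt}\,dt}{s+1-\cos(\varphi_0+t)},\qquad
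h_j=\re\frac{\bar y_j\,e^{\ii\varphi_j}I_j}{s\,(|y_j|^2+\kappa_0^2s^{2L_0})}.
\]
Integration by parts gives $\partial I_j/\partial\varphi_0+\ii x_jI_j=y_j/\Omega$.
Hence the derivative of $h_j$ along \eqref{torus} with $\gamma_0=0$ is
$\chi_j\cos\varphi_j$.

Each denominator above is bounded below by a constant times a power of $s$, while
$\|\nabla s\|\le1$ and $\|\nabla x_j\|=O(s^{-2})$. Therefore
$|h_j|+\|\nabla h_j\|=O(s^{-L_1})$ for an integer $L_1\ge L_0$ that depends only
on $p$. Take $L=L_1+2$ and $h=-16s^{2L}\sum_jh_j$, with $h=0$ where $s=0$. Then
$h=O(s^{L+2})$ and $\nabla h=O(s^{L+1})$, so $h$ is $C^1$ and has the stated
bound. Finally,
\[
-\tfrac12\|\ell_-\|^2+\langle\nabla h,g\rangle
=-16s^{2L}\Big(2p^2+\sum_j\big(1-(1-\chi_j)\cos\varphi_j\big)\Big)
+O(\gamma_0s^{2L}).
\]
By \eqref{gap}, this is at most $(-8+O(\gamma_0))s^{2L}$. A small $\gamma_0$ gives
\eqref{hj}.

(b) Fix an integer root $x$ of $p(k,\cdot)$. For every small $s>0$ there is a
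$\beta$ that produces these values of $s$ and $x$. The angles
$\psi_j=\varphi_j-x_j\varphi_0$ then obey
$\psi_j'=-\gamma_0s^L\sin(\psi_j+x_j\varphi_0)$. The angle $\varphi_0$ has period
$\tau_0=2\pi/(s\sqrt{s^2+2s})$, and $s^L\tau_0\to0$ as $s\to0$. Its distribution
over a period has density proportional to $1/\Omega$, which tends to the point
mass at zero. Thus, uniformly in the initial angles $\varphi$,
\begin{align*}
\psi_j(\tau_0)&=\psi_j(0)-\gamma_0s^L\tau_0\big(\sin\psi_j(0)+o(1)\big),\\
\frac1{\tau_0}\int_0^{\tau_0}\varrho&=
s^{2L}\Big(1-32\sum_j(1-\cos\psi_j(0))+o(1)\Big).
\end{align*}
Choose $\bar\psi\in(0,1)$ with $32q(1-\cos\bar\psi)\le1/4$, and then fix $s$
small. Whatever $\varphi_0(0)$ is, $\max_j|\psi_j(0)|\le\bar\psi$ implies
\[
\max_j|\psi_j(\tau_0)|<\bar\psi,\qquad \int_0^{\tau_0}\varrho>\tau_0s^{2L}/2 .
\]
By compactness and Gronwall's inequality, there is $\kappa_3>0$ such that both
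inequalities survive a change of $\beta(0)$ of size at most $\kappa_3$ together
with an input of $L^1$ norm at most $\kappa_3$. Since $\beta'=0$ in
\eqref{torus}, an input of total norm at most $\kappa_3$ never moves $\beta$
further than that. Induction over the periods proves the claim.
\end{proof}

\section{Realization by a single quadratic form}

We now embed \eqref{torus} in a homogeneous system with growth rate proportional
to $\varrho$. This system will be the average of a field that contains only one
quadratic form.

\subsection{The homogeneous system}

Take a cube in $\Zf^{2q+2}$, centered at zero, that contains the unit vectors and
all the frequencies of $g$ and $\ell_\pm$. Let $n_1$ be its cardinality. The
numbers $\bu_\bn=e^{\ii\bn^T\vartheta}/\sqrt{n_1}$, with $\bn$ in the cube, form a
real unit vector $\bu(\vartheta)\in\Rf^{n_0}$. Its first entry is $\bu_0$, and the
others are the real and imaginary parts of $\bu_\bn$ for $\bn\ne0$. We have
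$\partial\bu/\partial\vartheta_j=D_j\bu$ with $D_j$ an integer skew-symmetric
matrix.

Given rationals $\gamma_1,\gamma_2\in(0,1]$, list pairs $(Q_m,N_m)$ of real
$n_0\times n_0$ matrices, with $Q_m$ symmetric, of three kinds.
\begin{enumerate}
\item \emph{Constraints.} The form $\bu^TQ_m\bu$ runs over the real and imaginary
parts of $|\bu_\bn|^2-\bu_0^2$ and $\bu_\bn\bu_{\bn'}-\bu_0\bu_{\bn+\bn'}$, with
all indices in the cube. Here $N_m=-Q_m$.
\item \emph{Motion.} For each $j$, write $g_j=g_j\cdot1$ as a product of two
linear forms in $\bu(\vartheta)$. This product is $\bu^TQ_m\bu$, and
$N_m=\gamma_1GD_j$.
\item \emph{Growth.} Write $\ell_+$ and the entries of $\ell_-$ as linear forms in
$\bu(\vartheta)$. The difference of squares \eqref{reward} is $\bu^TQ_m\bu$, and
$N_m=\gamma_1\gamma_2GI$.
\end{enumerate}
Here $G\ge4$ is a power of two, and the list is padded with zeros so that
$m=1,\dots,G-1$. The linear forms are chosen to be $\sqrt{n_1}$ times forms with
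coefficients in $\mathbb Q[\theta]$. So the $Q_m$ have entries in
$\mathbb Q[\theta]$, while the $N_m$ are rational and independent of $\theta$.

Let $n=2n_0G$, and write $b\in\Rf^n$ as $(b_0,\dots,b_{G-1})$ with
$b_j\in\Cf^{n_0}$. Let $\oplus$ be binary addition without carry. For fixed $j$,
the index $j\oplus l$ takes each value $1,\dots,G-1$ once as $l$ runs over
$l\ne j$. Define a symmetric matrix $Q$ and a matrix $N$ on $\Rf^n$ by
\[
\langle b,Qb\rangle=\sum_j\sum_{l\ne j}
\big(\re(b_j^Tb_l)+b_l^*Q_{j\oplus l}b_j\big),\qquad
(Nb)_j=\sum_{l\ne j}\big(\bar b_l+N_{j\oplus l}b_l\big),
\]
and a field $F$, homogeneous of degree one, by
\begin{equation}\label{F}
F(b)_j=\frac1{\|b\|^2}\sum_{l\ne j}
\Big((b_j^Tb_l)\,\bar b_l+(b_l^*Q_{j\oplus l}b_j)\,N_{j\oplus l}b_l\Big)
-\Big(1-\frac1G\Big)b_j .
\end{equation}

To relate them, take rationals $\omega_j\in[100,101]$ whose differences
$\omega_j-\omega_l$, $j\ne l$, are all distinct. Let $J$ be the real
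skew-symmetric matrix given by $(Jb)_j=\ii\omega_jb_j$, and let $t_0$ be a period
of $e^{Jt}$. Along $e^{Jt}b$, the form $Q$ has mean zero. Its Fourier coefficients
at the frequencies $\omega_j+\omega_l$ and $\omega_j-\omega_l$ are $b_j^Tb_l$ and
$b_l^*Q_{j\oplus l}b_j$, respectively. Therefore
\begin{equation}\label{mean}
\frac1{t_0}\int_0^{t_0}
\frac{\langle e^{Jt}b,Qe^{Jt}b\rangle}{\|b\|^2}\,e^{-Jt}Ne^{Jt}b\,dt
=F(b)+\Big(1-\frac1G\Big)b .
\end{equation}
In particular, $F(e^{Jt}b)=e^{Jt}F(b)$.

\subsection{Growth of the homogeneous system}

The next lemma transfers Lemma~\ref{lem1} to $F$. Part (a) covers every state,
including those that encode no point of the torus.

\begin{lemma}\label{lem2}
There are $\gamma_1,\gamma_2$, independent of $k$, such that the following holds
for $\theta=1/k$.
\begin{enumerate}
\item[(a)] If $k\notin\Sf$, there is a $C^1$ function $\hat h$ on
$\Rf^n\setminus\{0\}$, homogeneous of degree zero, such that on the unit sphere
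$\|\nabla\hat h\|\le1$ and
\begin{equation}\label{hj2}
\langle b+\nabla\hat h,F\rangle+\|\nabla\hat h\|^2\le0 .
\end{equation}
\item[(b)] If $k\in\Sf$, there are a unit vector $b^0$ and constants
$\kappa_4,\kappa_5,\kappa_6>0$, depending on $k$, such that each solution of
$b'=F(b)+\|b\|e(\tau)$ from a positive multiple of $b^0$ satisfies
$\|b(\tau)\|\ge\kappa_4e^{\kappa_5\tau}\|b(0)\|$ as long as
$\int_0^\tau\|e\|\le\kappa_6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cZ$ be the set of unit vectors with
$b_j=e^{\ii\psi_j}\bu(\vartheta)/\sqrt G$, for arbitrary $\vartheta$ and phases
$\psi_j$. For a unit vector $b$, let $d$ be its distance to $\cZ$. Consider the
quartic form
\[
\cP(b)=\Big(1-\frac1G\Big)\|b\|^4-\sum_j\sum_{l\ne j}|b_j^Tb_l|^2
+\sum_{m\text{ constraint}}\ \sum_j|b_{j\oplus m}^*Q_mb_j|^2 .
\]
Apart from its motion and growth terms, \eqref{F} equals
$-\nabla\cP/(4\|b\|^2)$. On the unit sphere, the first two terms of $\cP$ add up
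to
\[
\sum_j\Big(\|b_j\|^2-\frac1G\Big)^2
+\sum_j\sum_{l\ne j}\big(\|b_j\|^2\|b_l\|^2-|b_j^Tb_l|^2\big).
\]
Thus $\cP\ge0$, and $\cP=0$ on $\cZ$. We claim that
\begin{equation}\label{dist}
d^2=O(\cP).
\end{equation}
Let $\cP=\varepsilon^2$ be small. Up to $O(\varepsilon)$, each $b_j$ has norm
$1/\sqrt G$ and is a unimodular multiple of $\bar b_l$ for every $l\ne j$. Using
three distinct indices, we see that $b_0$ is a unimodular multiple of $\bar b_0$
up to $O(\varepsilon)$. Hence $b_j=e^{\ii\psi_j}\bu/\sqrt G+O(\varepsilon)$ for
one real unit vector $\bu$. This vector satisfies the constraints up to
$O(\varepsilon)$. So $\bu_0^2=1/n_1+O(\varepsilon)$, and
$\bn\mapsto\bu_\bn/\bu_0$ is unimodular and multiplicative up to
$O(\varepsilon)$. Induction on $\sum_j|\bn_j|$ gives
$\bu=\pm\bu(\vartheta)+O(\varepsilon)$, which proves \eqref{dist}.

On $\cZ$, the entries of $b_0$ divided by its first entry include
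$\cos\vartheta_j$ and $\sin\vartheta_j$. Taking real parts and polar angles
defines a smooth map $\vartheta(b)$ for $d<d_0$, with $d_0>0$ fixed. Extend it
with degree zero. On $\cZ$, equation $b'=F(b)$ reads
$\bu'=\gamma_1\sum_jg_jD_j\bu+\gamma_1\gamma_2\varrho\,\bu$. We obtain, for
$d\le d_0/2$,
\begin{align}
\frac{\partial\vartheta}{\partial b}F&=\gamma_1g+O(d),\label{ang}\\
\langle b,F\rangle&=-\cP+\gamma_1\gamma_2
\big(\varrho+O(d\ell_++d\|\ell_-\|+d^2)\big),\label{rad}
\end{align}
with $g,\varrho,\ell_\pm$ evaluated at $\vartheta(b)$. Indeed, a motion term
contributes nothing to $\langle b,F\rangle$ at any $b$, because skew symmetry of
$N_m$ makes its summands $j$ and $j\oplus m$ cancel. In the growth term, each
linear form differs by $O(d)$ from its value on $\cZ$.

(b) The unit direction of a solution follows
$\hat F=F-\langle b,F\rangle b$, plus an input of norm at most $\|e\|$. The set
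$\cZ$ is invariant under $\hat F$. Moreover
$\hat F=-\frac14\nabla\cP+\cP b+\gamma_1\hat F_1$, where $\hat F_1$ is Lipschitz
uniformly in $\theta$ and $\gamma_2$. Let $\tilde b\in\cZ$ be nearest to the unit
vector $b$. Since $\cP$ and $\nabla\cP$ vanish at $\tilde b$, Taylor's formula
gives
\[
\langle b-\tilde b,\hat F(b)-\hat F(\tilde b)\rangle
=-\tfrac12\cP(b)+O(d^3+\gamma_1d^2).
\]
By \eqref{dist}, we can fix $\gamma_1$, independently of $k$ and $\gamma_2$, so
that $D^+d\le-\kappa d+\|e\|$ for small $d$, with $\kappa>0$. Start above a point
$b^0\in\cZ$ with angles $\vartheta^0$. While $\int\|e\|$ is small, we get
$d+\kappa\int d\le\int\|e\|$. By \eqref{ang} and \eqref{rad},
\[
\vartheta'=\gamma_1g+O(d+\|e\|),\qquad
(\log\|b\|)'=\gamma_1\gamma_2\varrho+O(d+\|e\|).
\]
The claim follows from Lemma~\ref{lem1}(b), applied in the time $\gamma_1\tau$.

(a) Let $\chi$ be a smooth function on the sphere, equal to one for $d\le d_0/2$
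and supported in $d<d_0$. Put $\hat h=\gamma_2\chi\,h(\vartheta(b))$ and extend it
with degree zero. For $d\ge d_0/2$, the left side of \eqref{hj2} is
$-\cP+O(\gamma_2)$. For $d<d_0/2$, use \eqref{ang}, \eqref{rad}, the bound
$\nabla h=O(\ell_+)$ and Young's inequality. The left side is then at most
\[
-\cP+\gamma_1\gamma_2
\big(2\ell_+^2-\tfrac12\|\ell_-\|^2+\langle\nabla h,g\rangle\big)
+O(\gamma_2d^2/\gamma_1+\gamma_2^2\ell_+^2).
\]
By \eqref{hj}, the middle term is at most $-\gamma_1\gamma_2\ell_+^2$. In view of
\eqref{dist}, a small $\gamma_2$ gives both \eqref{hj2} and
$\|\nabla\hat h\|\le1$.
\end{proof}

From now on $n$, $G$, $Q$, $N$ and $F$ are fixed.

\section{MGSTA design and a reference loop}

Let $\mu\in(0,1/4]$. The rational points of the circle of radius $101$ are dense
in it. Hence there are rationals $\mu_j,\omega_j$, for $0\le j<G$, with
\begin{equation}\label{circle}
(1-\mu_j)^2+\omega_j^2=101^2,\qquad \mu\le\mu_j\le1.01\mu,\qquad
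100\le\omega_j\le101 .
\end{equation}
Choosing them one at a time, and avoiding finitely many values at each step, makes
the differences $\omega_j-\omega_l$ distinct. Let $J$ be as in Section~4, and let
$(Mb)_j=\mu_jb_j$. For $\omega\in\{\pm\omega_j\}$, let $P_\omega$ be the spectral
projector of $J$ on $\Cf^n$ for the eigenvalue $\ii\omega$. The controller is
\begin{equation}\label{gains}
\alpha=1,\quad K_1=J-I-M+\nu R,\quad K_2=J,\quad R=(J+I-M)J^{-1}(NJ-JN),
\end{equation}
where $\nu\ge0$ is small.

The internal dynamics is a chain of $6G-1$ blocks in $\Rf^n$, namely
$\dot\zeta_1=-\zeta_1+\sigma$ and $\dot\zeta_{j+1}=-\zeta_{j+1}+\zeta_j$. This
fixes $A$ and $E$. By the choice of $C$ and $D$, the transfer matrix
$H(\lambda)=D+C(\lambda I-A)^{-1}E$ can be any real matrix polynomial of degree
less than $6G$ in $(\lambda+1)^{-1}$. The \emph{reference loop} has $\nu=\delta=0$
and $H=H_0$, where
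\begin{equation}\label{H0}
H_0(\lambda)=\lambda MJ^{-1}\Big(I-\frac{(\lambda I-J)^3}{(\lambda+1)^3}\Big).
\end{equation}

In this section, constants do not depend on $\mu$ or on the choice in
\eqref{circle}. The reference plant has $\|[C\ D]\|=O(\mu)$. Fix $\kappa_7$ such
that it satisfies $\|[C\ D]\|\le\kappa_7\mu/2$.

\subsection{Lyapunov function candidates}

Write $\epsilon=\|\sigma\|^{-1/2}$, $c=1+\epsilon$ and $\rho=\epsilon/c$, and put
\[
\xi=c\sigma,\qquad w=z-\xi,\qquad y=C\zeta+D\sigma+(\nu R-M)\xi,\qquad v=w+y .
\]
Then $\dot\sigma=J\xi+v$. For $\sigma\ne0$, the Jacobian of $\xi$ is
$c\Gamma_\sigma$, where $\Gamma_\sigma=I-(\rho/2)\sigma\sigma^T/\|\sigma\|^2$. We
have $I/2\le\Gamma_\sigma\le I$, and $\Gamma_\sigma J\xi=J\xi$ because $J$ is
skew-symmetric. Hence
\begin{equation}\label{xiw}
\dot\xi=c\,(J\xi+\Gamma_\sigma v),\qquad \dot w=-c\,\Gamma_\sigma v+\dot f .
\end{equation}
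Regard $\rho$ as a function of $\|\xi\|=\|\sigma\|+\sqrt{\|\sigma\|}$, and define
\[
V=\int_0^{\|\xi\|}\frac{x\,dx}{1-\rho(x)/2}+\xi^TJ^{-1}w+\frac{\|w\|^2}{2\mu}.
\]
Since $\|J^{-1}\|\le0.01$, this function lies between two positive multiples of
$\|\xi\|^2+\|w\|^2/\mu$. The derivative of its first term is $c\,\xi^Tv$, and
$(J\xi)^TJ^{-1}w=-\xi^Tw$. For $\dot f=0$ we obtain
\begin{equation}\label{Vdot}
\frac{\dot V}{c}\le\xi^Ty-\frac{\|w\|^2}{2\mu}+\frac{\|w\|\|y\|}{\mu}
+0.01\|v\|(\|\xi\|+\|w\|).
\end{equation}
For the internal dynamics, let $\|\cdot\|_A$ be a quadratic norm in which
$\dot\zeta=A\zeta$ contracts at rate $1/2$.

\subsection{Local stability and sliding}

\begin{lemma}\label{lem3}
There are $\kappa_8,\kappa_9,v_0>0$ with the following property. Suppose that
$\|[C\ D]\|\le\kappa_7\mu$, $\|\nu R\|\le0.01\mu$ and
$\delta\le\kappa_9\mu^{3/2}$. Then the loop is stable in the open set
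\[
\Xf=\{X:\cV<v_0\},\qquad \cV=\max\{V,\kappa_8\|\zeta\|_A^2\}.
\]
If $C=0$ and $D=0$, it is globally stable.
\end{lemma}

\begin{proof}
Put $x_1=\|\xi\|$, $x_2=\|w\|/\mu$ and $y_0=\|C\zeta+D\sigma\|/\mu$. Then
$\|y+\mu\xi\|\le\mu(0.02x_1+y_0)$. The right side of \eqref{Vdot}, divided by
$\mu$, is at most
\[
-0.96x_1^2+1.05x_1x_2-0.49x_2^2+O\big(y_0(x_1+x_2)\big),
\]
and the quadratic form is negative definite. The disturbance adds
$O(\|\dot f\|\sqrt{V/\mu})$ to $\dot V$. Since $c\|\xi\|\ge1$, we have
$\sqrt V=O(cV)$. So there are $\kappa,\kappa_9>0$ such that
\begin{equation}\label{iss}
\dot V\le c\mu\big(-\kappa V+O(y_0^2)\big)\qquad
\text{if }\sigma\ne0\text{ and }\|\dot f\|\le2\kappa_9\mu^{3/2}.
\end{equation}

Note that $\|\sigma\|\le\|\xi\|^2=O(V)$. Take $\kappa_8$ large and then $v_0$
small, and let $0<\cV\le v_0$. If $V$ attains the maximum, then
$y_0^2=O(V/\kappa_8+V^2)$, so $\dot V\le-\mu\kappa V/2$ when $\sigma\ne0$. If the
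other term attains it, then $\|\sigma\|=O(\kappa_8\|\zeta\|_A^2)$, so
$\|\zeta\|_A$ decreases at rate at least $1/4$. If $V$ attains it and $\sigma=0$,
then $\|w\|^2=2\mu V>\|C\zeta\|^2$, so $\dot\sigma\ne0$. Such instants are
isolated zeros of $\sigma$ and form a countable set. Hence $\cV$ decays
exponentially in $\Xf$.

For sliding, replace $z$ by $z+C\zeta$, as in \cite{GNH}. This gives a loop with
$C=0$, whose disturbance derivative $\dot f+C\dot\zeta$ is eventually bounded by
$2\kappa_9\mu^{3/2}$. For the corresponding $V$ we have $y_0=O(V)$ and $V\to0$.
Thus \eqref{iss} eventually gives $\dot V\le-\kappa'\mu\sqrt V$ with $\kappa'>0$.
The zeros of $\sigma$ with $V>0$ are again isolated, so $V$ vanishes after a
finite time. If $C=0$ and $D=0$, then $y_0=0$ and this argument applies from every
initial state.
\end{proof}

\subsection{Global stability of the reference loop}

The transfer matrix \eqref{H0} cancels the damping $M$ at large amplitude, up to a
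remainder of order $\epsilon^3$. The remainder has the stabilizing sign at every
amplitude.

\begin{lemma}\label{lem4}
If $\mu$ is small enough, every solution of the reference loop enters $\Xf$.
\end{lemma}

\begin{proof}
Let $\Sigma(c)=\sum_\omega(\ii\omega cI-A)^{-1}EP_\omega$. This matrix is real and
solves $c\Sigma J=A\Sigma+E$. The map $\sigma\mapsto\Sigma(c(\sigma))\sigma$ has
derivative $O(1/c)$, so it is $C^1$ also at the origin. Since $c$ does not vary in
the direction $J\xi$, the error $\tilde\zeta=\zeta-\Sigma(c)\sigma$ satisfies
$\dot{\tilde\zeta}=A\tilde\zeta+O(\|v\|)$. Let $Z$ be a small constant multiple of
$\|\tilde\zeta\|_A$, so that $D^+Z\le-Z/2+\|v\|/8$. Put
\[
Y=\max\{\|w\|,Z\},\qquad
\phi=\mu\rho^3\|\xi\|=\frac{\mu\sqrt{\|\sigma\|}}{(1+\sqrt{\|\sigma\|})^2}.
\]
From \eqref{H0},
\[
y=C\tilde\zeta-\rho^3M\sum_\omega
\Big(\frac{\ii\omega c}{1+\ii\omega c}\Big)^3P_\omega\xi .
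\]
By \eqref{circle} and $C=O(\mu)$, for small $\mu$ we have
\begin{equation}\label{ybound}
\|y+\mu\rho^3\xi\|\le0.04\phi+0.01Y .
\end{equation}

Suppose first that $Y\ge4\phi$ and $Y>0$. Then $\|y\|\le0.27Y$ and
$\|v\|\le1.27Y$. By \eqref{xiw} and the bound on $D^+Z$, we get $D^+Y\le-Y/5$. The
only exceptions are instants with $\sigma=0$ and $\|w\|=Y$, which are isolated
zeros of $\sigma$ because $v\ne0$ there. If $Y>4\phi$ for all time, then $Y$,
$\phi$ and $v$ decay exponentially. Since $D^+\|\sigma\|\le\|v\|$, the variable
$\sigma$ is bounded. Then $\phi\to0$ forces $\sigma\to0$, and $X\to0$.

Otherwise the solution enters the set $Y\le4\phi$. In this set
$\cV=O(\|\xi\|^2)$. So there is $r_0>0$, independent of $\mu$, such that its part
with $\|\sigma\|\le r_0$ lies in $\Xf$. In the remaining part,
$\|v\|\le5.08\phi$ and
\[
|\dot\phi|/\phi\le\|v\|/(2\|\sigma\|)\le3\mu c\le3\mu(1+r_0^{-1/2})<1/5
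\]
for small $\mu$. Hence $Y\le4\phi$ persists while $\|\sigma\|>r_0$. By
\eqref{ybound}, $\|y+\mu\rho^3\xi\|\le0.08\phi$ there. The two middle terms of
\eqref{Vdot} add up to at most $\|y\|^2/(2\mu)$, and $\|w\|\le\|\xi\|$. Therefore
\[
\dot V/c\le(-0.92+0.59+0.11)\,\phi\|\xi\|\le-\phi\|\xi\|/5 .
\]
The right side stays away from zero for $\|\sigma\|>r_0$. Since $V\ge0$, the
solution reaches $\|\sigma\|\le r_0$.
\end{proof}

If $M$, $C$, $D$ and $\nu$ are set to zero, the eigenvalues of $\cA(1)$ are $-1$
and those of $J$. We fix $\mu$ so small that Lemma~\ref{lem4} holds and all but
$n$ eigenvalues of the reference matrix $\cA(1)$ have real part less than $-1/2$.
We then fix $J$ and $M$.

\section{Large amplitude analysis}

Let $\nu>0$ be small, let $0\le\delta\le101\nu^2$, and put
$\bar\delta=\delta/101$. In this section, constants may depend on $\mu$, $J$ and
$M$, but not on $\nu$, $\delta$ or $\theta$.

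\subsection{Choice of the plant}

The form $Q$ has mean zero along $e^{Jt}$, so $P_\omega QP_\omega=0$. Hence
\[
S=\sum_{\omega\ne\omega'}\frac{2P_\omega QP_{\omega'}}{\ii(\omega'-\omega)}
\]
is a real symmetric solution of $SJ-JS=2Q$. Define
\begin{gather*}
\Delta(\lambda,c)=\lambda I-H(\lambda)-cK_1-c^2J/\lambda,\\
\lambda_\omega(\epsilon)=\ii\omega(1+\epsilon)-\gamma\epsilon^2,\qquad
\gamma=\nu^2(1-1/G)+\bar\delta ,
\end{gather*}
and let $\Delta_0$ be the matrix $\Delta$ of the reference loop. We choose $H$ by
requiring, for each of the $2G$ values of $\omega$, that
\begin{equation}\label{interp}
\Delta(\lambda_\omega(\epsilon),c)
=\Delta_0(\ii\omega c,c)\,(I-\nu\epsilon S)+O(\epsilon^3),
\qquad c=1+\epsilon,\quad\epsilon\to0 .
\end{equation}
Since $\lambda_\omega'(0)=\ii\omega\ne0$, this prescribes $H$, $H'$ and $H''$ at
$\ii\omega$. Hermite interpolation gives a unique polynomial of degree less than
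$6G$ in $(\lambda+1)^{-1}$ with these data. The data are conjugate symmetric and
polynomial in $(\nu,\delta,\theta)$ over $\mathbb Q(\ii)$. So $C$ and $D$ are
polynomial in $(\nu,\delta,\theta)$ over $\mathbb Q$. For $\nu=\delta=0$,
uniqueness gives $H=H_0$ and \eqref{interp} is exact. Its remainder is therefore
$O(\nu\epsilon^3)$.

Consider the real matrix
\[
T(\epsilon)=\sum_\omega
\begin{bmatrix}(\lambda_\omega I-A)^{-1}E\\ I\\ c^2J/\lambda_\omega\end{bmatrix}
(I-\nu\epsilon S)^{-1}P_\omega .
\]
By \eqref{H0},
$\Delta_0(\ii\omega c,c)P_\omega=cM\big(\ii\omega\epsilon/(1+\ii\omega c)\big)^3P_\omega$.
Together with \eqref{interp}, this gives
\begin{equation}\label{res}
\cA(c)T-T\,(cJ-\gamma\epsilon^2I)
=-\epsilon^3\big(0,\;MJ^3(I+J)^{-3}+O(\nu+\epsilon),\;0\big).
\end{equation}
In particular $\cA(1)T(0)=T(0)J$. For small $\nu$, the other eigenvalues of
$\cA(1)$ have real part less than $-1/2$. Let $T_s$ be a basis of their invariant
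subspace, continuous in the parameters, with $\cA(1)T_s=T_sA_s$ and
$A_s+A_s^T\le-I/2$. Let $W=[W_\zeta\ W_\sigma\ \Psi]$ consist of the first $n$
rows of $[T(0)\ T_s]^{-1}$, and put $\Theta=WT'(0)$.

\begin{lemma}\label{lem5}
We have $W_\sigma=J\Psi$ and $\Psi=(J+I-M)^{-1}$. The matrix $101\Psi$ is
orthogonal, and $\Theta-\nu N$ commutes with $J$.
\end{lemma}

\begin{proof}
The three block columns of $W\cA(1)=JW$ give $W_\sigma=J\Psi$ and
$P_\omega W_\sigma\Delta(\ii\omega,1)=0$. By \eqref{interp},
$\Delta(\ii\omega,1)=\Delta_0(\ii\omega,1)$, which is a linear combination of the
projectors $P_{\omega'}$. Each vector in its kernel is the $\sigma$ component of
an eigenvector of $\cA(1)$ for $\ii\omega$, and so lies in the range of
$P_\omega$. Hence $P_\omega W_\sigma P_{\omega'}=0$ for $\omega'\ne\omega$, and
$\Psi$ commutes with $J$.

Differentiate \eqref{res} at $\epsilon=0$ and multiply by $W$. Since
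$\cA'(1)T(0)=(0,K_1,2J)$, we get
\[
J\Psi(J+I-M+\nu R)+J\Theta-\Theta J=J .
\]
The diagonal blocks $P_\omega(\cdot)P_\omega$ of $R$ and of $J\Theta-\Theta J$
vanish. Thus $\Psi=(J+I-M)^{-1}$, and $101\Psi$ is orthogonal by \eqref{circle}.
What remains is $\Theta J-J\Theta=\nu J\Psi R=\nu(NJ-JN)$.
\end{proof}

\subsection{The reduced dynamics}

For large $\|\sigma\|$, define $a$ and $a_s$ by
\[
X=T(\epsilon)a+T_sa_s,\qquad \epsilon=\|\sigma\|^{-1/2},
\]
and put $\varpi=\nu+\epsilon+\|a_s\|$.

\begin{lemma}\label{lem6}
There are $\kappa_*,\varpi_0>0$ with the following properties. If
$\nu,\epsilon\le\varpi_0$ and $\|a_s\|\le\kappa_*\|a\|$, then
\begin{equation}\label{as}
D^+\|a_s\|\le-\|a_s\|/8+O(\nu+\epsilon).
\end{equation}
There is also a smooth map $U=O(1)$, homogeneous of degree zero, such that while
$\varpi\le\varpi_0$ the variable $b=e^{-J\int_0^tc}\,(a-\nu U(a))$ satisfies
\begin{equation}\label{red}
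\dot b=\nu^2\frac{F(b)}{\|b\|}+\tilde f-\bar\delta\frac b{\|b\|}
-\mu\frac b{\|b\|^{3/2}}+e_1,\qquad \|e_1\|\le\frac{\mu}{4\sqrt{\|b\|}},
\end{equation}
where $\tilde f=e^{-J\int_0^tc}\,\Psi\dot f$ has norm at most $\bar\delta$.
\end{lemma}

\begin{proof}
Take $\kappa_*$ and $\varpi_0$ so small that $\|a\|/2\le\|\sigma\|\le2\|a\|$ under
the first hypothesis. Then $\epsilon^2\|a\|=O(1)$. The $\sigma$ rows of $T$ and of
\eqref{res} give
\[
\sigma=a+\nu\epsilon Sa+O(\varpi),\qquad
\dot\sigma=cJa+\nu\epsilon SJa+O(\varpi).
\]
In particular $\|\sigma\|/\|a\|=1+O(\epsilon\varpi)$. Since $a^TJa=0$ and
$a^TSJa=a^TQa$,
\[
\dot\epsilon=-\frac{\epsilon\,\sigma^T\dot\sigma}{2\|\sigma\|^2}
=-\nu\frac{a^TQa}{\|a\|^3}+O\Big(\frac{\epsilon\varpi}{\|a\|}\Big).
\]
Differentiating $X=T(\epsilon)a+T_sa_s$ gives
\[
T\dot a+T_s\dot a_s=\cA(c)Ta+T_sA_sa_s+O(\epsilon\|a_s\|)
-\dot\epsilon\,T'(\epsilon)a+(0,0,\dot f).
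\]
Multiply by $[T\ T_s]^{-1}$, whose first $n$ rows are $W+O(\epsilon)$, and use
\eqref{res}. The last rows give
$\dot a_s=A_sa_s+O(\nu+\epsilon+\epsilon\|a_s\|)$, which implies \eqref{as}. The
first rows give
\begin{equation}\label{adot}
\dot a=cJa+\nu\Phi(a)-\gamma\frac a{\|a\|}+\Psi\dot f
-\frac{\hat Ma}{\|a\|^{3/2}}+O(\epsilon\varpi),\qquad
\Phi(a)=\frac{a^TQa}{\|a\|^3}\,\Theta a .
\end{equation}
Here $\hat M=J\Psi MJ^3(I+J)^{-3}$ commutes with $J$, and
$\|\hat M-\mu I\|\le0.05\mu$ by \eqref{circle}.

Let $\bar\Phi(a)$ be the mean of $e^{-Jt}\Phi(e^{Jt}a)$ over a period. The part
$\Theta-\nu N$ does not contribute to it, because this part commutes with $J$ and
$Q$ has mean zero. By \eqref{mean},
\[
\nu\bar\Phi(a)-\gamma\frac a{\|a\|}
=\nu^2\frac{F(a)}{\|a\|}-\bar\delta\frac a{\|a\|}.
\]
We remove the oscillating part by the usual averaging transformation. Put
\[
U(a)=\frac1{t_0}\int_0^{t_0}t\,e^{-Jt}(\Phi-\bar\Phi)(e^{Jt}a)\,dt .
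\]
Integration by parts gives $(\partial U/\partial a)Ja-JU=\Phi-\bar\Phi$, and
$\partial U/\partial a=O(\epsilon^2)$ by homogeneity. Hence $a-\nu U(a)$ satisfies
\eqref{adot} with $\bar\Phi$ in place of $\Phi$ and an additional error
$O(\nu\epsilon)$. The rotation $e^{-J\int_0^tc}$ removes the term in $cJ$. This
yields \eqref{red} with $\|e_1\|\le(0.05\mu+O(\varpi))\|b\|^{-1/2}$. For small
$\varpi_0$, the condition $\varpi\le\varpi_0$ implies
$\|a_s\|\le\kappa_*\|a\|$ and the stated bound on $e_1$.
\end{proof}

In \eqref{red}, the error $e_1$ is dominated by the damping in $\mu$, and both are
negligible against $F$ as $\|b\|\to\infty$. The term in $\bar\delta$ exactly
balances the largest radial effect of the disturbance.

\begin{lemma}\label{lem7}
There are $\nu_0,R_0>0$ such that the following holds for $0<\nu\le\nu_0$,
$0\le\delta\le101\nu^2$ and $\theta=1/k$. If $k\notin\Sf$, every solution enters
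the ball $\|X\|\le R_0$. If $k\in\Sf$, the loop is divergent.
\end{lemma}

\begin{proof}
Let $k\notin\Sf$, and suppose that $\|X\|>R_0$ for all $t$. Write
$X=T(0)\tilde a+T_s\tilde a_s$. Since $\dot X=\cA(1)X+O(1+\|X\|^{1/2})$, almost
everywhere
\[
\frac d{dt}\|\tilde a\|=O(R_0^{-1/2}\|X\|),\qquad
\frac d{dt}\|\tilde a_s\|\le-\frac14\|\tilde a_s\|+O(R_0^{-1/2}\|X\|).
\]
For large $R_0$, the solution cannot leave the cone
$\|\tilde a_s\|\le\kappa_*\|\tilde a\|/2$. Outside this cone $\tilde a_s$ decays
exponentially and $X=O(\|\tilde a_s\|)$, so the solution must enter it. There
$\epsilon=O(R_0^{-1/2})$ and $\|a_s\|\le\kappa_*\|a\|$. By \eqref{as}, eventually
$\varpi=O(\nu+R_0^{-1/2})$, which is at most $\varpi_0$ for suitable $\nu_0$ and
$R_0$. Restart time at such an instant.

Take $\hat h$ from Lemma~\ref{lem2}(a), and let $g_0$ be its gradient at
$b/\|b\|$. This gradient is orthogonal to $b$ and has norm at most one. From
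\eqref{hj2}, \eqref{red} and $\bar\delta\le\nu^2$,
\[
\|b\|\frac d{dt}\big(\log\|b\|+\hat h(b)\big)
\le-\nu^2\|g_0\|^2+\bar\delta\big(\sqrt{1+\|g_0\|^2}-1\big)
-\frac{(1-\sqrt2/4)\mu}{\sqrt{\|b\|}}\le-\frac{\mu}{2\sqrt{\|b\|}} .
\]
As $\hat h$ is bounded, $b$ is bounded, and then $\log\|b\|\to-\infty$. This is
impossible, since $\|b\|$ stays large.

Let now $k\in\Sf$, and take $b^0$ from Lemma~\ref{lem2}(b). For large $R_1$, the
equation $a-\nu U(a)=R_1b^0$ has a solution by the contraction principle. The
equation $\epsilon^2\|(I-\nu\epsilon S)^{-1}a\|=1$ then has a small positive
solution by continuity. The initial state $X=T(\epsilon)a$ has $a_s=0$ and
$b=R_1b^0$. Generate the disturbance by
\[
\dot f=\bar\delta\,\Psi^{-1}\frac{a-\nu U(a)}{\|a-\nu U(a)\|},\qquad f(0)=0 .
\]
While $\|b\|$ is large, $f$ is smooth, $\|\dot f\|=\delta$, and
$\tilde f=\bar\delta b/\|b\|$. Moreover \eqref{as} keeps $\varpi\le\varpi_0$. In
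the time $d\tau=\nu^2dt/\|b\|$, equation \eqref{red} becomes
\[
b'=F(b)+\|b\|e,\qquad \|e\|\le2\mu\nu^{-2}\|b\|^{-1/2}.
\]
As long as $\int\|e\|\le\kappa_6$, Lemma~\ref{lem2}(b) gives
$\|b\|\ge\kappa_4R_1e^{\kappa_5\tau}$, and hence
\[
\int\|e\|\le\frac{4\mu}{\nu^2\kappa_5\sqrt{\kappa_4R_1}} .
\]
For large $R_1$ this is less than $\kappa_6$ and $\|b\|$ stays large. So these
estimates hold for all time. Since $\dot b$ is bounded, $\tau\to\infty$ as
$t\to\infty$, and $\|a\|\to\infty$. Finally, $\sigma=a+o(\|a\|)$ and
$\zeta_1=(I+J)^{-1}a+o(\|a\|)$, so the loop is divergent.
\end{proof}

\section{Undecidability and the limits of LMI-based conditions}

The local, intermediate and large amplitude results now combine into the main
theorem.

\begin{theorem}\label{main}
Let $\Sf$ be a recursively enumerable set of positive integers, and let
$\delta\ge0$ be rational. There exist dimensions $n$ and $r$, a rational
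$\alpha>0$, rational matrices $A,E,K_1,K_2$ with $A$ Hurwitz, and matrix
polynomials $C(\theta),D(\theta)$ with rational coefficients, such that the loop
\eqref{plant}--\eqref{mgsta} with $B=I$ has the following properties.
\begin{enumerate}
\item[(i)] It is stable in one neighborhood of the origin for all
$\theta\in[0,1]$. It is globally stable if $C$ and $D$ are replaced by zero.
\item[(ii)] If $\theta=1/k$ and $k\notin\Sf$, it is globally stable.
\item[(iii)] If $\theta=1/k$ and $k\in\Sf$, it is divergent.
\end{enumerate}
\end{theorem}

\begin{proof}
First let $\delta\le101\nu^2$. As $\nu\to0$, the data tend to those of the
reference loop, uniformly in $\theta$ and $\delta$. For small $\nu$,
Lemma~\ref{lem3} gives (i), with a set $\Xf$ that is independent of $\nu$,
$\delta$ and $\theta$. Lemma~\ref{lem7} gives (iii).

For small $\nu$, every solution that starts in $\|X\|\le R_0$ enters $\Xf$.
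Otherwise there would be a sequence of solutions, with $\nu\to0$, that start in
this ball and avoid $\Xf$. By linear growth they are bounded and equicontinuous on
compact intervals. The Filippov right-hand side is upper semicontinuous with
compact convex values, so a subsequence converges locally uniformly to a solution
of the reference loop \cite[\S\S7--8]{Filippov}. This solution avoids the open set
$\Xf$, contrary to Lemma~\ref{lem4}. Together with Lemmas~\ref{lem3} and
\ref{lem7}, this proves (ii).

Fix such a rational $\nu>0$. The theorem now holds for all rational
$\delta\le101\nu^2$. Multiply $X$ and $f$ by $m^2$, where $m$ is a positive
integer. This gives the loop with the same plant, controller
$(\alpha/m,\,mK_1,\,m^2K_2)$ and bound $m^2\delta$. Every rational bound is
obtained in this way.
\end{proof}

The constants chosen in the proof do not depend on $k$, so they need not be
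computed from it. The map from $k$ to the plant is the evaluation of fixed
polynomials at $1/k$. From now on, let $\Sf$ be undecidable, for instance the
halting set.

\begin{corollary}\label{cor1}
For each rational $\delta\ge0$, and already for a fixed controller and fixed $A$
and $E$, no algorithm decides any of the following properties of the loop under
(A1)--(A3): global stability; boundedness of every solution; arrival of every
solution at $\sigma=0$; finiteness of $\int_0^\infty\|\zeta\|^2dt$ along every
solution.
\end{corollary}

\begin{proof}
All four properties hold in case (ii), since $\zeta$ decays exponentially during
sliding. All four fail in case (iii).
\end{proof}

The direction of the reduction also excludes tests that are only required to stop
on stable loops. Call an algorithm a \emph{sufficient test} if it accepts only
globally stable loops; it may run forever on the loops it does not accept. Any
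computable sequence of sufficient LMI or sum-of-squares conditions defines such a
test. This remains true with a search over scalar parameters, as in \cite{GNH},
because each feasibility problem is decidable by Tarski's theorem \cite{Tarski}.

\begin{corollary}\label{cor2}
Every sufficient test fails to accept infinitely many globally stable loops of the
family in Theorem~\ref{main}. Moreover, infinitely many of these globally stable
loops admit no continuous, radially unbounded, semialgebraic function of $X$ that
is nonincreasing along all solutions.
\end{corollary}

\begin{proof}
The indices $k$ accepted by a test form a recursively enumerable subset of the
complement of $\Sf$. If this subset missed only finitely many elements, the
complement would be recursively enumerable and $\Sf$ would be decidable.

For the second claim, call a continuous, radially unbounded function $\mathcal W$
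a certificate if
\[
\liminf_{t\downarrow0,\ v\to\cA(c(\sigma))X+(0,0,e)}
\frac{\mathcal W(X+tv)-\mathcal W(X)}t\le0
\qquad\text{whenever }\sigma\ne0,\ \|e\|\le\delta .
\]
A function as in the statement is a certificate. Conversely, the vector field is
smooth for $\sigma\ne0$. Nagumo's theorem \cite{AC}, applied to the epigraph,
shows that a certificate is nonincreasing along solutions in this region when
$\dot f$ is piecewise constant. By approximation, the same holds for every
admissible $f$. So a certificate excludes divergence and implies $k\notin\Sf$.

For each form of semialgebraic description, with unknown real coefficients, the
existence of a certificate is a first-order sentence over the reals. It is
therefore decidable \cite{Tarski}. Enumerating the forms shows that the indices
with a semialgebraic certificate are recursively enumerable, and the first
argument applies.
\end{proof}

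The function $\max\{v,V\}$ of \cite{GNH} is continuous and semialgebraic. So are
all finite sums, products, maxima and minima of polynomials in $X$ and
$\sigma/\sqrt{\|\sigma\|}$. By Corollary~\ref{cor2}, enlarging the class of
Lyapunov functions in any of these ways cannot remove all conservatism.

\section{Conclusion}

Global stability of a known linear plant with Hurwitz internal dynamics under a
given full-matrix MGSTA is undecidable, with or without Lipschitz disturbances.
The obstruction does not come from parameter uncertainty or from the sliding mode.
Each subsystem is globally stable on its own and their connection is locally
stable. It arises at large amplitude, where the one scalar gain $c(\sigma)$
couples many oscillatory modes. LMI conditions for these loops can be improved,
but no computable hierarchy of them is exact.

The construction uses a large dimension, which we have not estimated, and a matrix
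$\cA(\alpha)$ with imaginary eigenvalues. It does not settle the problem for a
single input, for scalar gains, or for loops in which $\cA(\alpha)$ is Hurwitz.
These are natural classes in which to look for an exact test.

\begin{thebibliography}{99}

\bibitem{Appeltant} L.~Appeltant et al. Information processing using a single
dynamical node as complex system. \emph{Nature Communications}, 2:468, 2011.

\bibitem{AC} J.-P.~Aubin and A.~Cellina. \emph{Differential Inclusions}.
Springer, 1984.

\bibitem{BBKT} V.~D.~Blondel, O.~Bournez, P.~Koiran, and J.~N.~Tsitsiklis. The
stability of saturated linear dynamical systems is undecidable. \emph{J. Comput.
System Sci.}, 62:442--462, 2001.

\bibitem{BT} V.~D.~Blondel and J.~N.~Tsitsiklis. Complexity of stability and
controllability of elementary hybrid systems. \emph{Automatica}, 35:479--489,
1999.

\bibitem{Filippov} A.~F.~Filippov. \emph{Differential Equations with
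Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{GNH} J.~C.~Geromel, E.~V.~L.~Nunes, and L.~Hsu. Multivariable generalized
super-twisting algorithm robust control of linear time-invariant systems.
arXiv:2502.18868, 2025.

\bibitem{Korda} M.~Korda. Lyapunov stability of polynomial vector fields is
undecidable. arXiv:2609.22058.

\bibitem{Levant} A.~Levant. Sliding order and sliding accuracy in sliding mode
control. \emph{Int. J. Control}, 58:1247--1263, 1993.

\bibitem{Lofberg} J.~L\"ofberg. The global asymptotic stability problem for linear
MPC is undecidable. arXiv:2609.09930.

\bibitem{Mat} Yu.~V.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Moreno} J.~A.~Moreno. A linear framework for the robust stability
analysis of a generalized super-twisting algorithm. In \emph{Int. Conf. on
Electrical Engineering, Computing Science and Automatic Control}, 2009.

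\bibitem{MROF} J.~A.~Moreno, H.~R\'{\i}os, L.~Ovalle, and L.~Fridman.
Multivariable super-twisting algorithm for systems with uncertain input matrix and
perturbations. \emph{IEEE Trans. Automat. Control}, 67:6716--6722, 2022.

\bibitem{NE} I.~Nagesh and C.~Edwards. A multivariable super-twisting sliding mode
approach. \emph{Automatica}, 50:984--988, 2014.

\bibitem{NH} E.~V.~L.~Nunes and L.~Hsu. Householder-based design of multivariable
super-twisting algorithm. arXiv:2612.10115.

\bibitem{Richardson} D.~Richardson. Some undecidable problems involving elementary
functions of a real variable. \emph{J. Symbolic Logic}, 33:514--520, 1968.

\bibitem{SH} R.~Seeber and M.~Horn. Necessary and sufficient stability criterion
for the super-twisting algorithm. In \emph{Int. Workshop on Variable Structure
Systems}, 2018.

\bibitem{SLL} I.~O.~Shevchenko, J.~Liu, and X.~Liu. Global asymptotic stability of
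homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

\bibitem{Tao} T.~Tao. On the universality of the incompressible Euler equation on
compact manifolds. \emph{Discrete Contin. Dyn. Syst.}, 38:1553--1565, 2018.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and
Geometry}. University of California Press, 1951.

\bibitem{TdL} F.~Torres de Lizaur. Chaos in the incompressible Euler equation on
manifolds of high dimension. \emph{Invent. Math.}, 228:687--715, 2022.

\bibitem{Switched} Uniform stability of continuous-time switched linear systems is
undecidable. arXiv:2612.44214.

\bibitem{ZMH} M.~Zapf, J.~A.~Moreno, and M.~Horn. Automatic discovery and exact
certification of Lyapunov functions for homogeneous sliding-mode algorithms.
arXiv:2612.02656.

\end{thebibliography}

\end{document}
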